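# Observation-driven scheduling of many Gaussian sources: asymptotic global optimality in the independent and symmetric cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler observes $n$ Gaussian measurements and forwards one of them, with its index, to an estimator that must reconstruct all $n$. For independent sources, forwarding the measurement of largest magnitude is known to be person-by-person optimal. We determine the globally optimal mean-squared error, over all measurable policies, up to an additive term that vanishes as $n\to\infty$ (in units of the largest variance). Two cases are solved. In the first, the sources are independent and the $\lceil\ln^3n\rceil$ largest variances agree to relative accuracy $o(1/\ln n)$, the others being arbitrary. Here max-scheduling loses at least $\ln\ln n-O(1)$. For unit variances the optimum is $n-2\ln(n/2)-2\gamma+o(1)$, where $\gamma$ is Euler's constant, and an explicit policy attains it. In the second case, the sources have unit variances and a fixed common correlation $\rho\in(0,1)$. The optimum is then $(1-\rho)(n-1-\ln n-\mathcal C(\rho))+o(1)$, where $\mathcal C(\rho)$ is the value of an explicit concave program.

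## I. Introduction

When a link carries one measurement at a time, the choice of measurement is itself a message. The scheduler can signal through this choice, so its joint design with the estimator is a non-convex team problem of the kind exhibited by Witsenhausen [1]. In such problems it is hard to obtain lower bounds that cover every signaling strategy.

Vasconcelos and Mitra [2] studied the Gaussian version. They proved that max-scheduling with mean-estimation is person-by-person optimal for any number of independent sources. For two correlated sources of equal variance, they proved the same with a soft-thresholding estimator. They conjectured that their two-sensor solutions are globally optimal, and asked whether the correlated result extends to more sensors.

Global optimality is known in a different model, with two independent symmetric unimodal sources and estimators that do not see each other's packets [3]. For the model of [2], affine estimators are optimized locally in [4]. The closest later work is that of Vasconcelos and Zhang [5]. For two independent standard sources, they numerically found nonlinear estimators of cost about $0.303$, against $0.363$ for max-scheduling, and they describe the optimum as unknown. We know of no earlier matching upper and lower bounds for the model of [2].

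We obtain such bounds when the number of sensors is large. The main difficulty is that each measurement plays two roles: it is a candidate packet, and it is part of what every other packet must describe. A designer might use this to make the sensors succeed on disjoint events, as in hat-guessing games. We show that the benefit of doing so vanishes.

### A. Contributions and Organization

- For independent sources whose largest variances are nearly equal, we replace the person-by-person guarantee of [2] by the globally optimal cost, up to a vanishing term.
- We do the same for equal variances and a fixed common positive correlation. In this model we also show that max-scheduling is not person-by-person optimal for any $n\ge3$.
- For independent standard sources, we show that policies with bounded excess cost send the largest measurement with vanishing probability. We also show that affine estimators have unbounded excess cost.

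The cost formulas are asymptotic. We do not determine the optimum for two sensors.

Section II formulates the problem and Section III states the main results. Sections IV and V treat the independent and correlated cases. Section VI contains the structural results, and Section VII concludes.

### B. Notation

We write $\varphi$ and $Q$ for the standard normal density and upper tail, and $\xi,N$ for independent standard normal variables. The standard basis vectors are $\mathbf e_i$, their sum is $\mathbf e$, and $x_+=\max\{x,0\}$. Limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ or on the policies. Throughout,
$$h=\ln\ln n,\qquad D=\lceil\ln^3n\rceil,\qquad q=\mathbf E[\xi^2\mathbf 1(|\xi|>h)]=O(\ln^{-4}n).$$

## II. Problem formulation

Let $X\in\mathbb R^n$ be a centered Gaussian vector. The scheduler computes $U=\mathcal U(X)\in\{1,\dots,n\}$ and sends $(U,X_U)$. On receiving $(i,x)$, the estimator outputs $\mathcal E(i,x)=c_i(x)\in\mathbb R^n$. All measurable policies are admissible.

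**Problem 1.** Determine
$$\mathcal J^\star_n=\inf_{\mathcal U,\mathcal E}\mathcal J(\mathcal U,\mathcal E),\qquad \mathcal J(\mathcal U,\mathcal E)=\mathbf E\|X-c_U(X_U)\|^2 .$$

As in [2], we assume that the $i$th coordinate of $c_i(x)$ is $x$, since this can only lower the error. The best scheduler selects the nearest reconstruction, so
$$\mathcal J_n^\star=\inf_{c_1,\dots,c_n}\mathbf E\min_i\|X-c_i(X_i)\|^2 .$$

### A. Notions of optimality

A pair is *person-by-person optimal* if neither policy can be improved with the other held fixed. A sequence of pairs is *asymptotically globally optimal* if $\mathcal J-\mathcal J^\star_n=o(\max_i\mathbf EX_i^2)$. This requirement is additive, although the cost itself may be of order $n$.

## III. Main results

The pair $(\mathcal U^{\max},\mathcal E^{\rm mean})$ of [2] is given by $U=\arg\max_i|X_i|$ and $c_i(x)=x\mathbf e_i$.

**Definition 1 (paired policy).** For unit variances, let $a(x)=\sqrt{(2\ln\lfloor n/2\rfloor-x^2)_+}$. The scheduler finds the $k\le n/2$ that maximizes $X_{2k-1}^2+X_{2k}^2$. It selects sensor $2k-1$ if $X_{2k-1}X_{2k}\ge0$, and sensor $2k$ otherwise. The estimator uses
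$$c_{2k-1}(x)=x\mathbf e_{2k-1}+\operatorname{sgn}(x)a(x)\mathbf e_{2k},\qquad c_{2k}(x)=x\mathbf e_{2k}-\operatorname{sgn}(x)a(x)\mathbf e_{2k-1}.$$

The index conveys the sign of the partner, which is the familiar parity device of hat-guessing puzzles. The magnitude of the partner can be inferred because the largest energy is predictable.

**Definition 2 (effective number of sensors).** For standard deviations $\sigma_1\ge\dots\ge\sigma_n>0$, let
$$\delta_i=1-\frac{\sigma_i^2}{\sigma_1^2},\qquad \omega(u)=\frac1{2\pi}\int_0^\pi e^{-u\cos^2\theta}d\theta,\qquad \nu_n=\sum_{i=1}^n\omega(\delta_i\ln n).$$

**Theorem 1.** *Let $X_i\sim\mathcal N(0,\sigma_i^2)$ be independent. The variances may depend on $n$. If $\delta_D\ln n\to0$, then*
$$\mathcal J_n^\star=\sum_{i=1}^n\sigma_i^2-\sigma_1^2\big(2\ln\nu_n+2\gamma+o(1)\big),$$
*and*
$$\mathcal J(\mathcal U^{\max},\mathcal E^{\rm mean})\ge\mathcal J_n^\star+\sigma_1^2(\ln\ln n-O(1)).$$
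*For unit variances, $\nu_n=n/2$ and the paired policy is asymptotically globally optimal.*

The hypothesis holds, for example, if the variances are the values of a fixed positive Lipschitz function at the points $i/n$.

For the correlated case, fix $\rho\in(0,1)$. Let $v=\rho/(1-\rho)$, and let $f$ be the $\mathcal N(0,v)$ density.

**Definition 3 (designs).** A *design* consists of two objects:

- a probability density $g$ with finitely many discontinuities and $\inf g/f>0$;
- probability measures $\mu_z$ on $\mathbb R$, indexed by $z\in\mathbb R$, such that $z\mapsto\mu_z$ is a step function with finitely many steps.

Its *intensity* is
$$\Lambda(y|z)=\sqrt{\tfrac\pi2}\,g(z)e^{-y/2}+\int k(s,y)\,\mu_z(ds),\qquad k(s,y)=\sqrt{\tfrac8\pi}\,e^{-s/2}\sqrt{(s-y)_+}.$$
Set
$$\mathcal C(\rho)=\sup_{g,\mu}\int f(z)\int\big[\mathbf 1(y>0)-e^{-\Lambda(y|z)}\big]\,dy\,dz .$$

The inner integral is the mean of the distribution function $e^{-\Lambda(\cdot|z)}$. The objective is concave in $(g,\mu)$.

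**Theorem 2.** *Let all variances equal $\sigma^2$ and all correlation coefficients equal a fixed $\rho\in(0,1)$. Then*
$$\mathcal J_n^\star=\sigma^2(1-\rho)\big(n-1-\ln n-\mathcal C(\rho)+o(1)\big).$$
*The constant satisfies*
$$-1-\ln(4v)\le\mathcal C(\rho)-2\gamma\le2\ln\Big(\frac1{2\sqrt v}+\sqrt{\frac8{\pi e}}\Big).$$

## IV. Independent observations

By scaling, take $\sigma_1=1$. Write $c_i(x)=x\mathbf e_i+\eta_i(x)$ with $\eta_i(x)\perp\mathbf e_i$. The *gain* of sensor $i$ is
$$G_i(x)=\|x\|^2-\|x-c_i(x_i)\|^2=x_i^2+2\eta_i(x_i)\cdot x-\|\eta_i(x_i)\|^2.\tag{1}$$
Problem 1 amounts to maximizing $\mathbf E\max_iG_i(X)$. Given $X_i$, the variable $\eta_i\cdot X$ is centered Gaussian with variance at most $\|\eta_i\|^2$. Hence, for suitable $\xi,N$ depending on $i$,
$$X_i=\sigma_i\xi,\qquad G_i(X)\le\sigma_i^2\xi^2+2\|\eta_i\|N_+-\|\eta_i\|^2\le\sigma_i^2\xi^2+N_+^2.\tag{2}$$

The function $\omega$ is continuous and decreasing, with $\omega(u)\ge e^{-u}/2$ and $\omega(u)\sim1/(2\sqrt{\pi u})$ as $u\to\infty$. Thus $\omega(su)/\omega(u)\to1$ as $s\to1$, uniformly in $u\ge0$. Also $cn/\sqrt{\ln n}\le\nu_n\le n/2$.

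**Lemma 1 (tails).** *For $\delta,\kappa\in[0,1)$, $t\ge1$ and $l>0$,*
$$\mathbf P\big((1-\delta)\xi^2+N_+^2>t\big)\le(1+t^{-1/2})e^{-t/2}\omega(\delta t/2),\tag{3}$$
$$\mathbf P\big((1-\delta)\xi^2+(1-\kappa)N^2>t\big)\le4e^{-t/2}\omega(\delta t/2)\,\omega(\kappa t/2),\tag{4}$$
$$\mathbf P\big(\xi^2+N^2>t,\ |\xi|\le l\big)\le l\,t^{-1/2}e^{-t/2}.\tag{5}$$

*Proof.* Use polar coordinates. Since $1/(1-u)\ge1+u$, the event in (4) has probability at most $\exp(-\frac t2(1+\delta\cos^2\theta+\kappa\sin^2\theta))$ given the angle $\theta$. The factors involving $\delta$ and $\kappa$ are oppositely monotone in $\cos^2\theta$, so they are negatively correlated. This gives (4).

For (3), integrate the same bound with $\kappa=0$ over $N>0$. The half-plane $N\le0$ contributes $Q(\sqrt{t/(1-\delta)})\le e^{-(1+\delta)t/2}/\sqrt{2\pi t}$.

The event in (5) forces $|\cos\theta|\le l/\sqrt t$, which has probability at most $l/\sqrt t$. ∎

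The next lemma separates the two roles of a measurement. It is the main step in both lower bounds.

**Lemma 2 (decoupling).** *Let $n\ge16$. Let $Z\in\mathbb R^n$ have independent centered Gaussian coordinates of variance at most one, and let $Z'$ be an independent copy. Fix $\mathbb A\subset\{1,\dots,n\}$, $t_0\ge0$, $\beta\in\{0,1\}$, and functions $G_i$ of the form (1). Define*
$$H_0(z)=t_0+\beta\frac{(\mathbf e\cdot z)^2}n,\qquad H_i(z)=\begin{cases}G_i(z)\mathbf 1(|z_i|>h),&i\in\mathbb A,\\ G_i(z),&i\ge1,\ i\notin\mathbb A.\end{cases}$$
*For $i\in\mathbb A$, let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$. For other $i$, let $Z^{(i)}=Z$. Then, with an absolute constant $C$,*
$$\mathbf E\max_{0\le i\le n}H_i(Z)\le\mathbf E\max_{0\le i\le n}H_i(Z^{(i)})+C/\ln n .$$

*Proof.* See Appendix A. ∎

**Lemma 3 (rare half-spaces).** *For each $\varepsilon>0$ there is $p_\varepsilon>0$ with the following property. In any dimension, finitely many half-spaces of Gaussian measures $p_i\le p_\varepsilon$ have a union of measure at most $1-e^{-\sum p_i}+\varepsilon$.*

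*Proof.* See Appendix B. ∎

Our constructions use Shannon's random coding method [6], through the next two lemmas.

**Lemma 4 (random directions).** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$, and suppose $\|x\|^2/D=1+o(1/\ln n)$. Uniformly for $a>0$ with $\sqrt{\ln n}\le a^2\le2\ln n$ and for $|y|\le2h^3$,*
$$\mathbf P\big(2a(u\cdot x-a)>y\big)\ge(1-o(1))\,e^{-y/2}\varphi(a)/a .$$

*Proof.* The density of $u\cdot x$ at $s$ is $C_D\|x\|^{-1}(1-s^2/\|x\|^2)^{(D-3)/2}$, where $C_D\sim\sqrt{D/2\pi}$. As $\ln^2n=o(D)$, this equals $(1+o(1))\varphi(s)$ uniformly for $s^2\le3\ln n$. Integrate over $a+y/(2a)<s<a+1$. Then use $Q(s)\sim\varphi(s)/s$, $y/a\to0$ and $e^{-a+|y|/2}\to0$. ∎

A standard Gaussian vector meets the norm condition with high probability, because the usual chi-square bound gives
$$\mathbf P\big(|\chi^2_D/D-1|>(\ln n)^{-5/4}\big)\le2e^{-\sqrt{\ln n}/8}=o(1/\ln n).\tag{6}$$

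**Lemma 5 (from tails to means).** *Let $T\asymp\ln n$, let $M_n\ge0$, and let $F$ be a distribution function with finite mean. Suppose that*

- *$\mathbf P(M_n\le T+y)\le F_n(y)+o(1/T)$ uniformly for $|y|\le h^3$;*
- *$\limsup F_n\le F$ pointwise, and $F_n(-h^3)=o(1/T)$;*
- *on $[-h^3,0]$, the $F_n$ are bounded by one fixed integrable function.*

*Then $\liminf(\mathbf EM_n-T)$ is at least the mean of $F$.*

*Proof.* We have
$$\mathbf EM_n-T=\int_0^\infty\mathbf P(M_n>T+y)\,dy-\int_{-T}^0\mathbf P(M_n\le T+y)\,dy.$$
By monotonicity, the range $y<-h^3$ contributes $o(1)$. Apply Fatou's lemma to the first integral and its dominated reverse form to the rest. ∎

*Proof of Theorem 1.* Put $T=2\ln\nu_n\sim2\ln n$.

**Lower bound on the cost.** Fix any sequence of estimators and a constant $K>0$. Let $t_0=T-K$. By (2) and (3),
$$\sum_i\mathbf P(G_i(X)>T+y)\le(1+o(1))e^{-y/2}\quad\text{uniformly for }y\ge-K.\tag{7}$$
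Let $\kappa=(\ln n)^{-1/2}$ and $\mathbb A=\{i:\delta_i\le\kappa\}$. Each $i\in\mathbb A$ contributes at least $c(\ln n)^{-1/4}$ to $\nu_n$, so $|\mathbb A|\le C\nu_n(\ln n)^{1/4}$. By (5) with $l=2h$,
$$\sum_{i\in\mathbb A}\mathbf E\big[(G_i(X)-t_0)_+\mathbf 1(|X_i|\le h)\big]\le Ce^{K/2}h(\ln n)^{-1/4}\to0 .$$
Set $\tilde G_i=G_i(X^{(i)})$, which has the same law as $G_i(X)$. Lemma 2 with $\beta=0$ gives
$$\mathbf E\max_iG_i(X)\le T-K+\int_{-K}^\infty\mathbf P\big(\max_i\tilde G_i>T+y\big)dy+o(1).\tag{8}$$

Let $\mathfrak F$ be generated by $(X_j)_{j\notin\mathbb A}$ and $(X_j')_{j\in\mathbb A}$. The argument of $\eta_i$ in $\tilde G_i$ is $\mathfrak F$-measurable for every $i$. Let $w_i$ be the part of that vector $\eta_i$ supported on $\mathbb A$. Then
$$\tilde G_i=R_i+2w_i\cdot X-\|w_i\|^2,$$
where $R_i$ and $w_i$ are $\mathfrak F$-measurable. The variances outside $\mathbb A$ are below $1-\kappa$, so the argument for (2) gives $R_i\le\sigma_i^2\xi^2+(1-\kappa)N^2$.

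Fix $y\ge-K$ and $\varepsilon>0$, and choose $K'$ with $Q(\sqrt{K'})\le p_\varepsilon$. Since $\kappa T\to\infty$, (4) yields
$$\sum_i\mathbf P(R_i>T+y-K')\to0.$$
Suppose none of these events occurs. Given $\mathfrak F$, each event $\{\tilde G_i>T+y\}$ is then empty or a half-space in $(X_j)_{j\in\mathbb A}$, and its conditional probability is at most $p_\varepsilon$. Lemma 3, Jensen's inequality and (7) give
$$\mathbf P\big(\max_i\tilde G_i>T+y\big)\le1-\exp(-e^{-y/2})+\varepsilon+o(1).$$
Here $\varepsilon$ is arbitrary, and (7) dominates the integrand in (8). Therefore
$$\limsup\big(\mathbf E\max_iG_i(X)-T\big)\le-K+\int_{-K}^\infty\big(1-\exp(-e^{-y/2})\big)dy .$$
As $K\to\infty$, the right side tends to $2\gamma$, the mean of the Gumbel law $\exp(-e^{-y/2})$.

**Upper bound on the cost.** For $i\le D$, take $\eta_i=0$, so that $\max_iG_i\ge0$. For $i>D$, take $\eta_i(x)=au_i$ with $a=\sqrt{(T-x^2)_+}$. The $u_i$ are independent uniform unit vectors supported on the first $D$ coordinates. When $X_i^2\le T$,
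$$G_i(X)=T+2a(u_i\cdot X-a).$$

By (6) and $\delta_D\ln n\to0$, the vector $(X_1,\dots,X_D)$ satisfies the hypothesis of Lemma 4 outside an event of probability $o(1/T)$. Condition on such a vector. The gains with $i>D$ are then independent. Substituting $X_i=\sigma_i\sqrt T\cos\theta$, we obtain, uniformly in $i>D$ and $|y|\le h^3$,
$$\mathbf P(G_i>T+y)\ge(1-o(1))\frac{e^{-(T+y)/2}}{2\pi}\int\frac{e^{-\delta_iT\cos^2\theta/2}\,\sin\theta}{\sqrt{\sin^2\theta+\delta_i\cos^2\theta}}\,d\theta .$$
The integral is over those $\theta\in(0,\pi)$ with $\sin\theta\ge T^{-1/8}$ and $\delta_i\cos^2\theta\le T^{-1/2}$. On this set $a^2\ge T^{3/4}$, and $\sin\theta$ divided by the square root tends to one.

The first restriction removes a vanishing fraction of $\int_0^\pi e^{-\delta_iT\cos^2\theta/2}d\theta$, because it removes a short range on which the integrand is smallest. The second removes at most $\pi e^{-\sqrt T/2}=o(\omega(T))$. Hence
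$$\mathbf P(G_i>T+y)\ge(1-o(1))e^{-(T+y)/2}\omega(\delta_iT/2).$$
Since $D=o(\nu_n)$, these bounds sum to $(1-o(1))e^{-y/2}$. Lemma 5 with $F_n(y)=\exp(-(1-o(1))e^{-y/2})$ gives $\mathbf E\max_iG_i\ge T+2\gamma-o(1)$. Some realization of the $u_i$ does at least as well as this average.

**Max-scheduling.** Its gain is $\max_iX_i^2$. For $t\ge T/2$,
$$\sum_i\mathbf P(X_i^2>t)\le t^{-1/2}e^{-t/2}\sum_ie^{-\delta_it/2}\le Ct^{-1/2}e^{-(t-T)/2}.$$
Integrating over $t\ge T-h$ gives $\mathbf E\max_iX_i^2\le T-h+O(1)$.

**The paired policy.** Let $R^2$ be the largest pair energy and $\Delta=R^2-2\ln\lfloor n/2\rfloor$. The energies are independent exponential variables of mean $2$. Thus $\mathbf E\Delta\to2\gamma$ and $\mathbf E\Delta^2=O(1)$.

Let $W$ be the unsent member of the selected pair. Its sign is recovered correctly, so its squared error is
$$\Big(|W|-\sqrt{(W^2-\Delta)_+}\Big)^2\le\min\{|\Delta|,\ \Delta^2/W^2\}.$$
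The angle of the selected pair is uniform and independent of $R$, so $|W|\to\infty$ in probability. By uniform integrability, this error has vanishing mean. The cost is therefore $n-\mathbf ER^2+o(1)=n-2\ln(n/2)-2\gamma+o(1)$. ∎

## V. The symmetric correlated case

Scale so that $\sigma^2(1-\rho)=1$. Then $X=V\mathbf e+Z$, where $V$ has density $f$ and $Z$ is an independent standard Gaussian vector. In this section $T=\ln n$ and $\lambda=\sqrt{n-1}$.

Every estimator can be written as
$$c_i(x)=x\mathbf e_i+m(\mathbf e-\mathbf e_i)+au,$$
where $m\in\mathbb R$, $a\ge0$ and the unit vector $u\perp\mathbf e,\mathbf e_i$ depend on $(i,x)$. Evaluate these at $x=X_i$ and define
$$S_i=\lambda^{-1}\sum_{j\ne i}Z_j,\qquad N_i=u\cdot Z,\qquad W_i=S_i+\lambda(V-m).$$
Given $V$, the variables $Z_i,S_i,N_i$ are independent and standard normal. Expanding the square gives
$$\|X-c_i(X_i)\|^2=\|Z\|^2-S_i^2-\Gamma_i,\qquad \Gamma_i=Z_i^2-W_i^2+2aN_i-a^2 .$$
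Let $S=\mathbf e\cdot Z/\sqrt n$. Since $\mathbf E(S_i^2-S^2)^4=O(n^{-2})$, we have $\mathbf E\max_i|S_i^2-S^2|\to0$. Uniformly over estimators, the cost with the best scheduler is therefore
$$n-1-\mathbf E\max_i\Gamma_i+o(1).\tag{9}$$

We will also use the following identity, obtained by shifting $N$ by $a$:
$$\mathbf P(2aN-a^2>\tau)=\mathbf E\big[e^{-Y/2}\mathbf 1(Y>\tau)\big],\qquad Y=2aN+a^2.\tag{10}$$

**Proposition 1.** *Every sequence of estimators satisfies $\mathbf E\max_i\Gamma_i\le T+\mathcal C(\rho)+o(1)$.*

*Proof.* Fix $K>0$, and put $t_0=T-K$ and $d=T^{-1/8}$. All estimates below are uniform in $y\ge-K$. For a Borel set $\mathbb B$,
$$\begin{aligned}&\mathbf P(\Gamma_i>T+y,\ Z_i\in\mathbb B\mid V=z)\\&\quad=\int_{z+\mathbb B}\int\varphi(x-z)\,\varphi\big(w-\lambda(z-m)\big)\,\mathbf P\big(2aN-a^2>T+y-(x-z)^2+w^2\big)\,dw\,dx .\end{aligned}\tag{11}$$
The parameters $m,a$ depend on $(i,x)$ but not on $z$. In particular, the middle factor integrates over $z$ to $1/\lambda$.

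If $|r|\le\sqrt T-d$, then $T-r^2\ge T^{3/8}$. Since $2aN-a^2\le N_+^2$,
$$\varphi(r)\,\mathbf P(2aN-a^2>T+y-r^2+w^2)\le(1+o(1))\frac{e^{-(T+y+w^2)/2}}{2\pi\sqrt{T-r^2}}.\tag{12}$$

**Step 1: negligible events.** We have $\Gamma_i\le Z_i^2+N_i^2$, so $\mathbf E[\max_i(\Gamma_i)_+\mid V]\le CT$. The event $|V|>h$ has probability $o(1/T)$ and can be ignored. Define
$$\mathfrak G_i=\big\{|S_i|\le2\sqrt T,\quad Z_i^2+N_i^2\le4T,\quad h<|Z_i|\le\sqrt T+d\big\}.$$
We claim that
$$\sum_i\mathbf E\big[(\Gamma_i-t_0)_+\mathbf 1(|V|\le h)\mathbf 1(\mathfrak G_i^c)\big]\to0.\tag{13}$$

The first two conditions in $\mathfrak G_i$ fail with probability at most $2n^{-2}$. By Hölder's inequality, this contributes $o(1)$ to (13).

If $|Z_i|\le h$ and $|V|\le h$, then $|X_i|\le2h$. By (11) and (12), this case contributes $O(h/\sqrt T)$.

If the first two conditions hold and $\Gamma_i>0$, then $|W_i|\le2\sqrt T$, and so
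$$|V-m|\le4\sqrt T/\lambda.\tag{14}$$
Together with $|X_i|\le3\sqrt T$, this confines $(V,X_i)$ to a set of area at most $48T/\lambda$. Where $|Z_i|>\sqrt T+d$, the density of $(V,X_i)$ is at most $Cn^{-1/2}e^{-T^{3/8}}$. As $\Gamma_i\le4T$, this last case contributes $O(T^2e^{-T^{3/8}})$. This proves (13).

**Step 2: decoupling.** Given $V=z$, the quantity $\Gamma_i+S_i^2$ is a function of $Z$ of the form (1), with $\eta_i(\zeta)=c_i(z+\zeta)-z\mathbf e-\zeta\mathbf e_i$. Apply Lemma 2 with $\beta=1$ and $\mathbb A=\{1,\dots,n\}$. Let primes denote evaluation at $Z^{(i)}$, which leaves $S_i$ unchanged. Subtracting $H_0=t_0+S^2$ gives, uniformly in $V$,
$$\mathbf E\big[\max_i(\Gamma_i-t_0)_+\mathbf 1(|Z_i|>h)\mid V\big]\le\mathbf E\big[\max_i(\Gamma'_i-t_0)_+\mathbf 1(|Z'_i|>h)\mid V\big]+o(1).$$

Given $(V,Z)$, the events $\{\Gamma_i'>T+y\}\cap\mathfrak G_i'$ are independent. Their probabilities $p_i$ are at most $p=2Q(h)\to0$, so $\prod(1-p_i)\ge\exp(-\sum p_i/(1-p))$.

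Partition $[-h,h]$ into intervals $I$ of equal length $|I|\asymp T^{-1/16}$, and set
$$\Lambda_I(y)=\frac1{1-p}\sum_i\mathbf P(\Gamma_i>T+y,\ \mathfrak G_i\mid V\in I).$$
The bound (13) also holds for the primed variables. Jensen's inequality on each event $\{V\in I\}$ now gives
$$\mathbf E\max_i\Gamma_i\le T-K+\sum_I\mathbf P(V\in I)\int_{-K}^\infty\big(1-e^{-\Lambda_I(y)}\big)dy+o(1).\tag{15}$$
Since $h|I|\to0$, the density of $V$ given $V\in I$ is $(1+o(1))/|I|$, uniformly in $I$.

**Step 3: the range $|Z_i|\le\sqrt T-d$.** Define $\psi(x)=(T-(|x|+h)^2)^{-1/2}$ for $|x|<\sqrt T-h$. Set $\psi(x)=T^{-3/16}$ when $\big||x|-\sqrt T\big|\le h$, and $\psi(x)=0$ elsewhere. Then $\int\psi\le\pi+o(1)$. Moreover, $(T-(x-z)^2)^{-1/2}\le\psi(x)$ whenever $|z|\le h$ and $|x-z|\le\sqrt T-d$. Let
$$B(z)=\sum_i\iint\psi(x)\,\varphi\big(w-\lambda(z-m)\big)\frac{e^{-(T+w^2)/2}}{2\pi}\,dw\,dx ,$$
and let $b_I$ be the average of $B$ over $I$. By (11) and (12), this range contributes at most $(1+o(1))b_Ie^{-y/2}$ to $\Lambda_I(y)$. Integrating $B$ first over $z$ shows that
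$$\sum_Ib_I|I|\le\sqrt{\pi/2}+o(1).\tag{16}$$

**Step 4: the range $\big||Z_i|-\sqrt T\big|\le d$.** Given $V\in I$, the value $x=X_i$ lies in the set $\mathbb X_I=I+\{\pm\sqrt T\}+[-d,d]$, whose length is $(2+o(1))|I|$. Put $r=x-m$. By (14), $|Z_i^2-r^2|\le\epsilon_n:=20T/\lambda$.

Use this to replace $(x-z)^2$ by $r^2$ in (11), and then integrate over $z$. The contribution of this range to $\Lambda_I(y)$ is at most
$$\frac{1+o(1)}{\lambda|I|}\sum_i\int_{\mathbb X_I}\int\varphi(r)\,\mathbf P\big(2aN-a^2>T+y-r^2-\epsilon_n+w^2\big)\,dw\,dx .$$
Let $s=r^2+2aN+a^2-T+\epsilon_n$. By (10), the integral over $w$ equals $\frac12e^{(\epsilon_n-T)/2}\,\mathbf E\,k(s,y)$.

Let $\mu_I$ be the law of $s$ when $i$ and $x\in\mathbb X_I$ are chosen uniformly. It does not depend on $y$. Combining Steps 3 and 4,
$$\Lambda_I(y)\le(1+o(1))\Big(b_Ie^{-y/2}+\int k(s,y)\,\mu_I(ds)\Big).\tag{17}$$

**Step 5: comparison with a design.** Fix $\varepsilon>0$. For $z\in I$, set $b(z)=b_I$ and $\mu_z=\mu_I$. For $|z|>h$, set $b(z)=0$ and let $\mu_z$ be any fixed law. By (16), for large $n$ there is $\alpha\ge\varepsilon$ such that
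$$g=\frac{\sqrt{2/\pi}\,b+\alpha f}{1+2\varepsilon}$$
is a probability density. Let $\Lambda$ be the intensity of the design $(g,\mu)$, and let $\vartheta=(1+2\varepsilon)^2$. By (17), $\Lambda_I(y)\le\vartheta\Lambda(y|z)$ for $z\in I$. Also $\vartheta\Lambda(y|z)\ge\varepsilon f(z)e^{-y/2}$ for all $z$.

Note that $k(s-t,y-t)=e^{t/2}k(s,y)$. Hence $\vartheta\Lambda(y|z)$ is the intensity, evaluated at $y-2\ln\vartheta$, of the design in which each $\mu_z$ is translated by $-2\ln\vartheta$. So (15) gives
$$\mathbf E\max_i\Gamma_i-T\le\mathcal C(\rho)+2\ln\vartheta+\mathbf E\int_{-\infty}^{-K}\exp\big(-\varepsilon f(V)e^{-y/2}\big)dy+o(1).$$
The last integral has finite mean because $\mathbf E|\ln f(V)|<\infty$. Let $n\to\infty$, then $K\to\infty$, and finally $\varepsilon\to0$. ∎

**Proposition 2.** *Some sequence of estimators satisfies $\mathbf E\max_i\Gamma_i\ge T+\mathcal C(\rho)-o(1)$.*

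*Proof.* It suffices to attain the value of an arbitrary fixed design $(g,\mu)$.

**Step 1: the estimator.** Reserve the first $n_0=\lceil n^{3/4}\rceil$ sensors. They use $a=0$ and constants $m$ forming a uniform grid of $[-T,T]$. Let $\tau$ be the distance from $V+S/\lambda$ to this grid. The nearest grid point gives
$$\max_i\Gamma_i\ge-\big(\max_i|S_i-S|+\lambda\tau\big)^2.\tag{18}$$
The right side has vanishing mean, since the grid spacing is $O(Tn^{-3/4})$ and $\mathbf P(|V+S/\lambda|>T)\le e^{-cT^2}$.

For each $i>n_0$, draw the following independently:

- a number $m_i$ with density $g$;
- a uniform unit vector $u_i$ in the $D$-dimensional space $\mathbb L$ of vectors that are supported on the first $D+1$ coordinates and orthogonal to $\mathbf e$;
- a function $s_i(\cdot)$, constant on the steps of $\mu$, with $s_i(z)\sim\mu_z$.

If $|x|<\sqrt T-2h$, the estimator uses
$$m=m_i,\qquad u=u_i,\qquad a=\sqrt{(T-(x-m_i)^2)_+}.$$
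Otherwise it uses
$$a=0,\qquad m=x-\operatorname{sgn}(x)\sqrt{\big(T+s_i(x-\operatorname{sgn}(x)\sqrt T)\big)_+}.$$

**Step 2: conditional independence.** Form $Z^\circ$ from $Z$ as follows. For each $i>n_0$ with $|Z_i|>h$, replace $Z_i$ by a fresh standard normal variable conditioned to lie in $[-h,h]$. Then $Z^\circ$ is independent of $(Z_i\mathbf 1(|Z_i|>h))_{i>n_0}$.

Put $S^\circ=\mathbf e\cdot Z^\circ/\sqrt n$ and $\Delta=\max_i|S_i-S^\circ|$. Since $\mathbf E(S-S^\circ)^2\le2q$, we have $\mathbf E\Delta^2=O(T^{-4})$.

Let $\Omega$ be the event that $|V|\le h$, that $|S^\circ|\le h$, and that the projection of $Z$ on $\mathbb L$ has squared norm within $DT^{-5/4}$ of $D$. This event depends only on $(V,Z^\circ)$. By (6) and the preceding estimate, $\mathbf P(\Omega^c)=o(1/T)$.

With $r=X_i-m$, define
$$W_i^\circ=S^\circ+\lambda(V-m),\qquad\Gamma_i^\circ=r^2-(W_i^\circ)^2+2aN_i-a^2 .$$
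Call $i>n_0$ *eligible* if $\Omega$ holds, $h<|Z_i|\le2\sqrt T$ and $|W_i^\circ|\le h$. For eligible $i$ we have $|r-Z_i|\le2h/\lambda$, and therefore
$$|\Gamma_i-\Gamma_i^\circ|\le2h\Delta+\Delta^2+o(1).$$
Let $M$ be the maximum of $0$ and the eligible $\Gamma_i^\circ$. Together with (18), this shows $\mathbf E\max_i\Gamma_i\ge\mathbf EM-o(1)$.

Given $(V,Z^\circ)$, the events $\{i\text{ eligible},\ \Gamma_i^\circ>T+y\}$ are independent and equally likely. We bound their probability on $\Omega$, with $V=z$, using two disjoint cases.

**Step 3: the first rule.** If $h<|Z_i|<\sqrt T-3h$, the first rule applies. Given $Z_i$, the variable $W_i^\circ$ then has density $\lambda^{-1}g(z+(S^\circ-w)/\lambda)$ at $w$. For $|w|\le h$ we have $r=Z_i+O(h/\lambda)$, $a^2=T-r^2\ge\sqrt T$, and
$$\Gamma_i^\circ=T-w^2+2a(u_i\cdot Z-a).$$
Apply Lemma 4 with $y+w^2$ in place of $y$. The integral of $\varphi(Z_i)\varphi(a)/a$ over the stated range of $Z_i$ is $(\frac12+o(1))e^{-T/2}$. Integrating over $|w|\le h$ gives a probability of at least
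$$\frac{1-o(1)}n\sqrt{\frac\pi2}\;e^{-y/2}\inf_{|z'-z|\le2h/\lambda}g(z'),$$
uniformly on $\Omega$ and for $|y|\le h^3$. The infimum is at least $cf(z)$, and it tends to $g(z)$ at continuity points.

**Step 4: the second rule.** Fix $y$, a point $z$ interior to a step of $\mu$, and a value $s=s_i(z)>y$. Suppose
$$Z_i=\pm\sqrt{T+s}+(S^\circ-w)/\lambda\quad\text{with }w^2<s-y.$$
For large $n$ the second rule applies and uses this $s$. Then $W_i^\circ=w$, the sensor is eligible, and $\Gamma_i^\circ=T+s-w^2>T+y$.

These two intervals for $Z_i$ have total probability $(1+o(1))k(s,y)/n$, uniformly in $|S^\circ|\le h$. We integrate this lower bound against $\mu_z$ using Fatou's lemma.

**Step 5: conclusion.** Steps 3 and 4 give deterministic functions $\Lambda_n$ such that, for $|y|\le h^3$,
$$\mathbf P(M\le T+y)\le\mathbf E\big[\mathbf 1(|V|\le h)e^{-\Lambda_n(y|V)}\big]+o(1/T).$$
They satisfy $\liminf\Lambda_n(y|z)\ge\Lambda(y|z)$ for all but finitely many $z$, and $\Lambda_n(y|z)\ge cf(z)e^{-y/2}$ for $|z|\le h$. The latter bound supplies the domination in Lemma 5. It also gives the required estimate at $y=-h^3$, because $f(h)e^{h^3/2}\ge e^{h^3/3}$ for large $n$.

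Lemma 5 with $F(y)=\mathbf Ee^{-\Lambda(y|V)}$ shows that $\liminf(\mathbf EM-T)$ is at least the value of the design. Some realization of the random parameters does at least as well as the average. ∎

*Proof of Theorem 2.* The law $\exp(-be^{-y/2})$ has mean $2\ln b+2\gamma$. Taking $g=f$ and discarding the term in $k$ gives the lower bound on $\mathcal C(\rho)$. The upper bound follows from $k(s,y)\le\sqrt{8/(\pi e)}\,e^{-y/2}$, Jensen's inequality and $\mathbf Eg(V)\le f(0)$. The formula for $\mathcal J^\star_n$ follows from (9) and Propositions 1 and 2. ∎

## VI. Max-scheduling and affine estimators

It was conjectured in [2] that optimal estimators are nonlinear in general. The next theorem confirms this for many independent standard sources. It also shows that no estimator can repair max-scheduling.

**Theorem 3.** *Let the sources be independent and standard.*

1. *If a sequence of pairs has cost $\mathcal J_n^\star+O(1)$, then $\mathbf P(U=\arg\max_i|X_i|)\to0$.*
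2. *Every pair in which all $c_i$ are affine has cost at least $\mathcal J_n^\star+\frac12\ln\ln n-O(1)$.*

*Proof.* (1) Let $T=2\ln(n/2)$. By hypothesis $\mathbf EG_U\ge T-O(1)$, and by (7), $\mathbf E(G_U-T)_+=O(1)$. Markov's inequality gives $\mathbf P(G_U\le T-K)=O(1/K)$.

Fix $\varepsilon\in(0,1/2)$. If $\xi^2>(1-\varepsilon)T$, then either $\xi^2+N^2>(1+\varepsilon)T$ or the polar angle satisfies $\sin^2\theta<2\varepsilon$. By (2),
$$\sum_i\mathbf P\big(G_i>T-K,\ X_i^2>(1-\varepsilon)T\big)\le Ce^{K/2}\sqrt\varepsilon+o(1).$$
On the other hand, $\max_iX_i^2>(1-\varepsilon)T$ with probability tending to one. Let $n\to\infty$, then $\varepsilon\to0$, and then $K\to\infty$.

(2) The range of $c_i$ lies on a line at some distance $a$ from the origin. Thus $G_i\le\xi^2+2aN-a^2$ with $a$ constant. For every real $\tau$,
$$\int e^{-(x^2-\tau)/2}\mathbf 1(x^2>\tau)\,dx\le C(1+|\tau|)^{-1/2}.$$
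By (10), it follows that $\mathbf P(G_i>t)\le Ce^{-t/2}\,\mathbf E(1+|t-Y|)^{-1/2}$ for $t\ge1$.

If $a^2\ge t/4$, the density of $Y$ is at most $C/\sqrt t$. Otherwise $\mathbf P(Y>t/2)\le Q(\sqrt t/4)$. In both cases the last expectation is at most $Ct^{-1/4}$. Summing over $i$ and integrating over $t\ge T-h/2$ gives $\mathbf E\max_iG_i\le T-h/2+O(1)$. ∎

Finally, we answer the question of [2] on extending the correlated result, in the case of a common positive correlation.

**Proposition 3.** *In the model of Theorem 2 with any $n\ge3$, no person-by-person optimal pair uses $\mathcal U^{\max}$.*

*Proof.* By symmetry, the best estimator for $\mathcal U^{\max}$ is, almost everywhere, $c_i(x)=x\mathbf e_i+\eta(x)(\mathbf e-\mathbf e_i)$, where
$$\eta(x)=\mathbf E\big[X_2\mid X_1=x,\ \max_j|X_j|\le|x|\big].$$
This function is odd, and continuous away from zero. As $x\to\infty$, the constraint has conditional probability tending to one, so $\eta(x)-\rho x\to0$. Choose $s>0$ with $\eta(s)>0$.

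At the point $(s,-s,-s/2,\dots,-s/2)$, sending sensor 1 costs $2(n-2)s\,\eta(s)>0$ more than sending sensor 2. By continuity, sensor 2 is strictly better on a nonempty open set on which $\mathcal U^{\max}=1$. Changing the scheduler on that set lowers the cost. ∎

## VII. Conclusions

We have found the globally optimal cost of observation-driven scheduling, up to a term that vanishes with the number of sensors, in two Gaussian models. They are independent sources with nearly equal leading variances, and equal-variance sources with a fixed common positive correlation. For independent standard sources, a single packet can convey two large measurements almost exactly, and no other form of signaling does better in the limit. The exact optimum for fixed $n$, a closed form for $\mathcal C(\rho)$, and general covariance matrices are left open.

## Appendix A: Proof of Lemma 2

We interpolate by replacing one coordinate at a time, in the spirit of Lindeberg's method [7]. Let $B_j$ be independent Bernoulli variables of mean $s$. Set $K_j=H_j(Z)$ if $B_j=1$, and $K_j=H_j(Z^{(j)})$ otherwise. The function $F(s)=\mathbf E\max_jK_j$ is a polynomial, and we must bound $F(1)-F(0)$.

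For $i\in\mathbb A$, let $M_i=\max_{j\ne i}K_j\ge K_0\ge0$. This variable involves neither $B_i$ nor $Z_i'$. Let $M_i'$ be its value when $Z_i$ is replaced by $Z_i'$. Differentiating, and then exchanging $Z_i$ with $Z_i'$ in the first term, gives
$$\begin{aligned}F'(s)&=\sum_{i\in\mathbb A}\mathbf E\big[(H_i(Z)-M_i)_+-(H_i(Z^{(i)})-M_i)_+\big]\\&=\sum_{i\in\mathbb A}\mathbf E\big[(H_i(Z^{(i)})-M'_i)_+-(H_i(Z^{(i)})-M_i)_+\big]\\&\le\sum_{i\in\mathbb A}\mathbf E\big[\mathbf 1(\mathfrak E_i)(M_i-M_i')_+\big],\end{aligned}$$
where $\mathfrak E_i=\{H_i(Z^{(i)})>M_i'\}\subset\{|Z_i'|>h\}$. At most one index is a strict maximizer, so the same exchange gives
$$s\sum_{i\in\mathbb A}\mathbf P(\mathfrak E_i)=\sum_{i\in\mathbb A}\mathbf P(B_i=1,\ K_i>M_i)\le1.$$

Put $w_0=\beta(\mathbf e\cdot Z)\mathbf e/n$. For $j\ge1$, let $w_j$ be the value of $\eta_j$ used in $K_j$ if $K_j>0$, and zero otherwise. Let $j(i)$ be the smallest index $j\neq i$ attaining $M_i$. Then
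$$(M_i-M_i')_+\le2\,|(w_{j(i)})_i|\,|Z_i-Z_i'| .$$
For $j(i)=0$, this follows from the convexity of $H_0$. For $j(i)\ge1$, we have $K_{j(i)}>K_0\ge0$, and $K_{j(i)}$ is affine in $Z_i$ with slope $2(w_{j(i)})_i$.

The pair $(w_{j(i)},Z_i)$ is independent of $Z_i'$, and
$$\mathbf E[(z-Z_i')^2\mathbf 1(|Z_i'|>h)]\le(1+z^2)q.$$
As $i$ varies, $j(i)$ takes at most two values, so $\sum_i(w_{j(i)})_i^2\le2\max_j\|w_j\|^2$. The Cauchy–Schwarz inequality now yields
$$F'(s)\le2s^{-1/2}\Big(2q\,\mathbf E\big[(1+\max_iZ_i^2)\max_j\|w_j\|^2\big]\Big)^{1/2}.$$

By (2), a positive gain forces $\|w_j\|^2\le4(\xi^2+N^2)$. Hence $\mathbf P(\|w_j\|^2>t)\le e^{-t/8}$, and this bound also holds for $j=0$. By union bounds and Cauchy–Schwarz, the last expectation is at most $C\ln^2n$. Integrating over $s$ gives $F(1)-F(0)\le C\sqrt q\,\ln n\le C/\ln n$. ∎

## Appendix B: Proof of Lemma 3

We use Šidák's inequality [8]: for jointly Gaussian centered variables $N_i$,
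$$\mathbf P(|N_i|\le s_i\text{ for all }i)\ge\prod_i\mathbf P(|N_i|\le s_i).$$
Mulgund [9] combines this inequality with a sum–difference rotation in his proof of the weak simplex conjecture, and we use the same combination once. A related bound for antipodal spherical caps is due to Hoehner and Kur [10].

Let $\ell=\sum p_i$. We may assume $\ell\le\ln(1/\varepsilon)$, since otherwise the claim is trivial. In standard Gaussian coordinates, write the half-spaces as $\{u_i\cdot x>\tau_i\}$, with $\|u_i\|=1$ and $Q(\tau_i)=p_i$. Let $P$ be the measure of the complement of their union.

If $A$ and $B$ are independent standard Gaussian vectors, so are $(A+B)/\sqrt2$ and $(A-B)/\sqrt2$. Therefore
$$P^2=\mathbf P\big(|u_i\cdot B|\le\sqrt2\,\tau_i-u_i\cdot A\ \text{ for all }i\big).$$
Let $\pi_i(A)$ be the conditional probability that the $i$th inequality fails. Then $\mathbf E\pi_i\le2p_i$.

Consider the event that $u_i\cdot A\le1.2\,\tau_i$ for all $i$. On it, $\pi_i\le\alpha:=\max_j2Q(0.2\,\tau_j)$. Its complement has probability at most $\alpha'\ell$, where $\alpha'=\max_jQ(1.2\,\tau_j)/Q(\tau_j)$. Šidák's inequality given $A$, followed by Jensen's inequality, gives
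$$P^2\ge\mathbf E\exp\Big(-\frac{\sum_i\pi_i}{1-\alpha}\Big)-\alpha'\ell\ge e^{-2\ell/(1-\alpha)}-\alpha'\ell .$$
Both $\alpha$ and $\alpha'$ tend to zero with $\max_ip_i$. Since $\ell\le\ln(1/\varepsilon)$, we obtain $P\ge e^{-\ell}-\varepsilon$ once $p_\varepsilon$ is small enough. ∎
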